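# Overtraining and Cross-Validation in Networks of Growing Size: The Optimal Split and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a realizable network with a fixed number $m$ of parameters and $t\to\infty$ examples, Amari, Murata, Müller, Finke, and Yang found that about a fraction $1/\sqrt{2m}$ of the examples should be held out for early stopping, and that even this split is worse than exhaustive training. We extend their theory to smooth nonlinear networks of growing size, for all $t\ge m^{1+\eta}$ with any $\eta>0$. One new quantity appears, the covariant divergence $b$ of the direction in which learning arrives at the teacher. At the scale $t\asymp m^{3/2}$ we determine the limit law of the change in generalization error caused by cross-validated stopping, and the optimal split. Cross-validated stopping beats exhaustive training exactly when the limit of $b/(t^{1/2}m^{1/4})$ exceeds a universal constant, approximately $1.351$. Retraining on all examples moves the threshold to $t\asymp m^2$. The hypotheses are verified for multilayer perceptrons with many Gaussian inputs.**

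***Index Terms*—Cross-validation, early stopping, high-dimensional asymptotics, information geometry, overtraining.**

## I. Introduction

A network trained by gradient descent may pass through better parameter values than those at which it ends. Examples held out from training can locate such values, but they are then unavailable for learning. Whether early stopping pays depends on the balance of these two effects.

Amari *et al.* [1] computed this balance for a realizable network with $m$ parameters, $m$ fixed. If $n$ of the $t$ examples are used for training and $v=t-n$ for validation, the average excess generalization error is asymptotically

$$\frac{2m-1}{4n}+\frac1{4v}.\tag{1}$$

For large $m$ the best split is $v/t\simeq1/\sqrt{2m}$, and the minimum exceeds the error $m/(2t)$ of exhaustive training on all examples. Their simulations showed the opposite ordering for moderate $t/m$. They explained this intermediate range heuristically, through the initial point and the nonlinearity of the trajectory, and left its theory open.

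Other work has treated the two effects mostly in isolation. The gain from a well-chosen stopping time has been studied for linear machines [2], [6], [7], kernel machines [8], and overparameterized logistic regression [9]. Patil *et al.* [10] prove that leave-one-out validation tracks the risk of least-squares gradient descent in high dimension. Splitting rules were obtained from error bounds in [3], [4], and for error estimation in linear regression in [5]. The cost of tuning is bounded in [11], and is analyzed asymptotically for fixed dimension in [12] and for density estimation in [13]. To our knowledge, none of this work gives the optimal split for early stopping when $m$ grows, or the sample size at which holding out begins to pay. These questions require comparing errors of order $m/t$ to an accuracy $o(\sqrt m/t)$.

The present paper makes that comparison for nonlinear networks with a general Fisher matrix. Theorem 2 is a single expansion, valid for $t\ge m^{1+\eta}$, which contains (1) as a special case. It involves one new quantity $b$, which is at most of order $m$. When $m\to\infty$ and $b\sim b_0m$ with $b_0>0$, the consequences are as follows.

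| Range | Gain of ideal stopping | Cross-validated stopping against exhaustive training |
|---|---|---|
| $t\gg m^2$ | $1/(4t)$ | loses; best fraction $1/\sqrt{2m}$ |
| $m^{3/2}\ll t\ll m^2$ | $b^2/(2t^2)$ | loses; best fraction $1/\sqrt{2m}$ |
| $t\sim c\,m^{3/2}$ | $b^2/(2t^2)$ | wins exactly when $c/b_0^2<0.548\ldots$; best fraction given by (14) |
| $m^{1+\eta}\le t\ll m^{3/2}$ | $b^2/(2t^2)$ | wins, and attains the ideal gain |

The picture of a ray ending at the estimator is taken from [1]. The appearance of a divergence in the risk of a shifted estimator goes back to Stein [14], and has a geometric form in fixed dimension due to Komaki [15]. Our uniform bounds on empirical derivatives follow the method of [17]. The scale $m^{3/2}$ also occurs, for a different question, in Portnoy's work on likelihood ratios [18].

Section II states the assumptions and Section III expands the errors along the trajectory. Sections IV and V treat ideal and cross-validated stopping. Section VI derives the optimal split and the thresholds, and Section VII verifies the assumptions for concrete networks. The longer proofs are in the Appendices.

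## II. Stochastic Networks of Growing Size

A network with parameter $w\in\mathbb R^m$ specifies a conditional distribution $p(y|x;w)$. Independent examples $z=(x,y)$ are generated by a teacher $w_0$. The loss, generalization error, and score are

$$l(z;w)=-\log p(y|x;w),\qquad R(w)=E\,l(z;w),\qquad \psi(z)=-\nabla l(z;w_0).$$

The network may depend on $t$. Throughout, for a fixed $\eta>0$,

$$t\to\infty,\qquad t\ge m^{1+\eta},\qquad v\to\infty,\qquad \limsup v/t<1 .$$

The positive constants $K,C,c$ do not depend on $t$, and $B$ is a closed ball about $w_0$ of radius at most $K$. We make three assumptions.

**(A) Regularity.** The loss is $C^4$ on $B$, $E\psi=0$, and the Fisher matrix $G=E\psi\psi^T=E\nabla^2l(z;w_0)$ has smallest eigenvalue $\lambda\ge1/K$. There are a random seminorm $|\cdot|_z$ and a variable $M_z$ such that

$$|\nabla^jl(z;w)[e_1,\dots,e_j]|\le M_z|e_1|_z\cdots|e_j|_z\tag{2}$$

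for $j=2,3,4$ on $B$, and for $j=1$ at $w_0$. Each moment of $M_z$ is bounded uniformly in $t$, and $E\exp(|e|_z^2/K^2)\le2$ for every unit vector $e$.

**(B) Arrival along a ray.** Let $\bar w(s)$ solve $\bar w'=-\nabla R(\bar w)$ from the deterministic initial point $w(0)$. It stays in $B$, at distance at least $1/K$ from the boundary, and $g(s)=w_0-\bar w(s)$ satisfies

$$|e^{\lambda s}g(s)-g_\infty|\le Ke^{-s/K},\qquad 1/K\le|g_\infty|\le K .$$

Write $|e|_G^2=e^TGe$, and put

$$u=g_\infty/|g_\infty|_G,\qquad \rho(s)=|g_\infty|_G\,e^{-\lambda s}.$$

Thus $u$ is the direction of arrival and $\rho$ is asymptotically the remaining distance. We have $(g/\rho)'=(\lambda I-G)u+O(e^{-s/K})$. Since $g/\rho$ is bounded, $Gu=\lambda u$, and so

$$g/\rho=u+O(e^{-s/K}),\qquad (g/\rho)'=O(e^{-s/K}).\tag{3}$$

Define the matrix $J(s)$ by

$$J'=-\nabla^2R(\bar w)J-E[\nabla l(z;\bar w)\psi^T],\qquad J(0)=0,\tag{4}$$

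and put

$$\operatorname{div}g(s)=\operatorname{tr}\{I-J(s)\}-E[\psi^TG^{-1}\nabla^2l(z;w_0)\,g(s)].\tag{5}$$

Equation (4) is the variational equation for the derivative of $\bar w(s)$ with respect to the teacher. If $g(s)$ is viewed as a vector field on the space of teachers, (5) is its divergence for the exponential connection [16].

**(C) Divergence.** There is a number $b$ with $|b|\le Km$ such that

$$|\operatorname{div}g(s)/\rho(s)-b|\le K(me^{-s/K}+1+s).$$

Section VII shows that, for a fixed smooth network, (B) and (C) hold for almost every initial point in the basin of $w_0$. It also verifies all three assumptions for growing perceptrons. We do not normalize $G$ to the identity, because a change of coordinates changes the gradient flow.

## III. Asymptotic Analysis of the Trajectory

Let $L_n,L_V,L_t$ be the mean losses on the training set, the validation set, and the whole sample. Let $S_n,S_V,S_t$ be the corresponding means of $\psi$. For $k\in\{n,t\}$, learning is the gradient flow

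$$w_k'(s)=-\nabla L_k(w_k(s)),\qquad w_k(0)=w(0).$$

With probability tending to one, it converges to the unique minimizer $\hat w_k=w_k(\infty)$ of $L_k$ near $w_0$ (Appendix A). On the exceptional event all quantities may be defined arbitrarily. Put

$$a_k=u\cdot S_k+\frac bk,\qquad \zeta=-u\cdot S_V,\qquad \tau=\frac1{\sqrt t}+\frac mt,\qquad \omega=\frac1{\sqrt v}+\frac mt.$$

The variable $u\cdot\psi$ has variance one and bounded fourth moment. Hence $\sqrt k\,u\cdot S_k$ and $\sqrt v\,\zeta$ are asymptotically standard normal.

Call a random function $\pi(s)$ *$\tau$-small* if $\sup_s|\pi(s)|=O_p(\tau)$ and $\sup_{s\ge s_t}|\pi(s)|=o_p(\tau)$ for every deterministic $s_t\to\infty$. The same term is used for other scales.

*Lemma 1:* Let $F_V=L_V-R$. Uniformly in $s\in[0,\infty]$,

$$R(w_k(s))-R(\hat w_k)=\tfrac12\kappa_k(s)\rho(s)^2-\{a_k+\pi_k(s)\}\rho(s)+O_p(t^{-2}),\tag{6}$$

$$F_V(w_n(s))-F_V(\hat w_n)=-\{\zeta+\pi_V(s)\}\rho(s)+O_p(t^{-2}).\tag{7}$$

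Here $\pi_k$ is $\tau$-small, $\pi_V$ is $v^{-1/2}$-small, $\kappa_k-1$ is $1$-small, and $\inf_s\kappa_k\ge c$ with probability tending to one.

The proof is in Appendix A. The quantity $a_k$ measures how far training runs past the best point. Its systematic part $b/k$ is negligible for fixed $m$, but can dominate when $m$ grows.

The next lemma gives the cost of withholding examples. It is proved in Appendix B.

*Lemma 2:* Let $Q=S_n^TG^{-1}S_n-S_t^TG^{-1}S_t$. Then

$$R(\hat w_n)-R(\hat w_t)=\tfrac12Q+o_p(mv/t^2+\tau^2).\tag{8}$$

Moreover $EQ=m/n-m/t$, and if $m\to\infty$,

$$Q=\frac{mv}{nt}\{1+o_p(1)\}+O_p(\sqrt{mv}\,t^{-3/2}).\tag{9}$$

By an *asymptotic mean* we always understand the mean of the limit law under the indicated scaling. Finite-sample means need not exist, since the maximum likelihood estimator of a classifier can be infinite with positive probability. We write $\Phi,\varphi$ for the distribution function and density of a standard normal variable $Z$, and $x_+=\max(x,0)$.

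## IV. Ideal Stopping Rule

We first minimize functions of the form (6).

*Lemma 3:* Let $\sigma$ be $\tau$ or $\omega$. Let $A=O_p(\sigma)$, let $\pi$ be $\sigma$-small, and let $\kappa$ be as in Lemma 1. If $\tilde s\in[0,\infty]$ minimizes a function of the form

$$\tfrac12\kappa\rho^2-(A+\pi)\rho+O_p(t^{-2}),$$

then $\rho(\tilde s)=A_++o_p(\sigma)$. Also $P(\tilde s\ge s_t)\to1$ for some deterministic $s_t\to\infty$.

*Proof:* Comparison with $s=\infty$ gives $\rho(\tilde s)=O_p(\sigma)$. Define $s_t$ by $\rho(s_t)=\sqrt\sigma$. For each fixed $C$, on the set $\rho\le C\sigma$ the function differs from $q(\rho)=\rho^2/2-A\rho$ by $o_p(\sigma^2)$ uniformly. Finally, $q(\rho)-q(A_+)\ge(\rho-A_+)^2/2$ for all $\rho\ge0$. ■

Applying this to (6) gives the gain available to a learner who knows $R$.

*Theorem 1:* For $k\in\{n,t\}$,

$$R(\hat w_k)-\min_sR(w_k(s))=\tfrac12(a_k)_+^2+o_p(\tau^2).\tag{10}$$

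For $k=t\gg m^2$, the asymptotic mean of the gain is $1/(4t)$, as in [1]. If instead $t\ll m^2$ and $b\ge cm$, the gain is $\{1+o_p(1)\}b^2/(2t^2)$. Overtraining then occurs with probability tending to one.

## V. Stopping by Cross-Validation

Let $\hat s$ be any measurable minimizer of $L_V(w_n(s))$ over $[0,\infty]$, and let $w^*=w_n(\hat s)$. The following expansion compares $w^*$ with exhaustive training on all $t$ examples.

*Theorem 2:* Under (A)–(C), we have $\rho(\hat s)=(a_n+\zeta)_++o_p(\omega)$ and

$$R(w^*)-R(\hat w_t)=\frac Q2+\frac{\zeta^2-a_n^2}{2}\,\mathbf 1\{a_n+\zeta>0\}+o_p\!\left(\frac1v+\frac{mv}{t^2}+\frac{m^2}{t^2}\right).\tag{11}$$

*Proof:* The sum of (6), with $k=n$, and (7) is $L_V(w_n(s))-L_V(\hat w_n)$. Lemma 3 with $A=a_n+\zeta$ gives the first assertion. Substitution in (6) gives

$$R(w^*)-R(\hat w_n)=\tfrac12(a_n+\zeta)_+^2-a_n(a_n+\zeta)_++o_p(\omega^2).$$

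The main term is $\frac12(\zeta-a_n)(a_n+\zeta)_+$. Adding (8) proves (11). ■

*Corollary 1:* For a fixed network and $n/t\to r\in(0,1)$, the asymptotic mean of $R(w^*)-R(w_0)$ at scale $1/t$ is (1).

*Proof:* The term $b/n$ is negligible, so $\sqrt t\,(a_n,\zeta)$ has a centered normal limit. By symmetry, the second term of (11) has asymptotic mean $(1/v-1/n)/4$. Add $(m/n-m/t)/2$ for the first term and $m/(2t)$ for $R(\hat w_t)-R(w_0)$. ■

## VI. Intermediate Range

### A. The Optimal Split and the Threshold

The costs $mv/t^2$ and $1/v$ in (11) balance at $v\asymp t/\sqrt m$, where both have order $\sqrt m/t$. We therefore study

$$X_t=\frac{2t}{\sqrt m}\{R(w^*)-R(\hat w_t)\}.$$

Negative values mean that cross-validation wins. Define

$$\Theta(x)=\int_{-\infty}^xz^2\varphi(z)\,dz=\Phi(x)-x\varphi(x).$$

*Theorem 3:* Assume (A)–(C), $m\to\infty$, $\liminf t/m^{3/2}>0$, and

$$\frac{b}{t^{1/2}m^{1/4}}\to\beta\in\mathbb R,\qquad \frac{v\sqrt m}{t}\to\alpha\in[0,\infty].$$

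1) If $0<\alpha<\infty$, then $X_t$ converges in law to

$$\alpha+(Z^2/\alpha-\beta^2)\,\mathbf 1\{Z<\beta\sqrt\alpha\},\tag{12}$$

whose mean is

$$\mathcal E_\beta(\alpha)=\alpha+\frac{\Theta(\beta\sqrt\alpha)}{\alpha}-\beta^2\Phi(\beta\sqrt\alpha).\tag{13}$$

2) If $\alpha=\infty$, then $X_t\to\infty$ in probability. If $\alpha=0$, then $X_t\ge-\beta^2-o_p(1)$ and $\liminf P(X_t>C)\ge1/2$ for every $C$. In both cases every limit law on the extended line has mean $+\infty$.

3) The optimal validation fraction is $v/t\sim\alpha_\beta/\sqrt m$, where $\alpha_\beta$ is the unique positive solution of

$$\alpha^2=\Theta(\beta\sqrt\alpha).\tag{14}$$

It increases from $0$ to $1$ as $\beta$ runs from $-\infty$ to $\infty$, and $\alpha_0=1/\sqrt2$.

4) We have $\min_\alpha\mathcal E_\beta(\alpha)<0$ if and only if $\beta>\beta_*$. Here $\beta_*=x_*\Theta(x_*)^{-1/4}$, and $x_*$ is the unique positive root of

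$$(2-x^2)\Phi(x)=2x\varphi(x).\tag{15}$$

Numerically, $x_*\approx1.216$, $\beta_*\approx1.351$, and $\alpha_{\beta_*}\approx0.810$.

*Proof:* Put $\alpha_t=v\sqrt m/t$. The hypotheses give $\tau^2=O(\sqrt m/t)$ and $t^{1/2}m^{-1/4}a_n\to\beta$ in probability. By (9),

$$\frac t{\sqrt m}Q=\frac{\alpha_tt}{n}\{1+o_p(1)\}+O_p(\sqrt{v/t}).$$

The remainder of (11) contributes $o_p(\alpha_t+1/\alpha_t)$ to $X_t$. Since $-\sqrt v\,\zeta$ converges in law to $Z$, this proves 1) and the case $\alpha=\infty$.

If $\alpha=0$, the lower bound follows from (8) and from (10) with $k=n$. Also, by (11), $\alpha_tX_t$ converges in law to $Z_+^2$. This proves 2).

For 3), write

$$\mathcal E_\beta(\alpha)=\alpha+\int_{-\infty}^{\beta\sqrt\alpha}(z^2/\alpha-\beta^2)\varphi(z)\,dz.$$

The integrand vanishes at the upper limit. Hence, with $x=\beta\sqrt\alpha$,

$$\partial_\alpha\mathcal E=1-\Theta(x)/\alpha^2,\qquad \partial_\beta\mathcal E=-2\beta\Phi(x).$$

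We have $x\Theta'(x)<4\Theta(x)$ for every $x$. This is immediate for $x\le0$, and for $x>0$ it follows from $x^3\varphi(x)<1/2<\Theta(x)$. Therefore $\Theta(\beta\sqrt\alpha)/\alpha^2$ decreases strictly in $\alpha$, from $\infty$ to $0$, and (14) identifies the unique minimizer. The remaining claims in 3) hold because $\Theta$ increases from $0$ to $1$ and $\Theta(0)=1/2$.

For $\beta\le0$ the integrand is nonnegative, so the minimum is positive. For $\beta\ge0$ the minimum is continuous and strictly decreasing in $\beta$, and it tends to $-\infty$. It therefore has a unique zero $\beta_*$. At $\alpha=\alpha_\beta$,

$$\alpha\,\mathcal E_\beta(\alpha)=2\Theta(x)-x^2\Phi(x),\qquad \beta=x\Theta(x)^{-1/4}.$$

The last map is an increasing bijection of $(0,\infty)$, again because $x\Theta'<4\Theta$. This gives (15) and the uniqueness of its root. ■

*Corollary 2:* Let $m\to\infty$, $b/m\to b_0>0$, and $t/m^{3/2}\to c_0\in[0,\infty]$.

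If $c_0>0$, some split beats exhaustive training in asymptotic mean if and only if

$$c_0<b_0^2/\beta_*^2\approx0.548\,b_0^2.$$

If $c_0=0$, every split with $t^2/m^2\ll v\ll m$, for example $v\sim t/\sqrt m$, satisfies

$$R(w^*)-R(\hat w_t)=-\frac{b^2}{2t^2}\{1+o_p(1)\}.\tag{16}$$

To leading order this is the gain of ideal stopping on the whole sample.

*Proof:* For $c_0>0$, use Theorem 3 with $\beta=b_0/\sqrt{c_0}$. For $c_0=0$, we have $a_n=(b/t)\{1+o_p(1)\}$, while $\zeta^2$ and $Q$ are $o_p(m^2/t^2)$. Apply (11) and (10). ■

### B. Retraining

A common alternative is to train again on all examples up to the selected time [19]. This produces $w^{**}=w_t(\hat s)$. Put $\Upsilon(x)=x\{x\Phi(x)+\varphi(x)\}$.

*Theorem 4:* Assume (A)–(C), $\liminf t/m^2>0$, $b/\sqrt t\to\nu$, and $n/t\to r\in(0,1)$. The asymptotic mean of $2t\{R(w^{**})-R(\hat w_t)\}$ is

$$\frac{\Phi(x)-(2r-1)\Upsilon(x)}{r(1-r)},\qquad x=\nu\sqrt{\frac{1-r}r}.\tag{17}$$

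It is negative for some $r$ if and only if $\nu>\nu_*>0$, where

$$\nu_*^2=\inf_{x>0:\ \Upsilon(x)>\Phi(x)}x^2\,\frac{\Upsilon(x)+\Phi(x)}{\Upsilon(x)-\Phi(x)}\approx5.26.$$

If instead $t\ll m^2$, $b\ge cm$, and $t^2/m^2\ll v\ll t$, then $w^{**}$ satisfies (16).

*Proof:* Let $A=a_n+\zeta=u\cdot(S_n-S_V)+b/n$. The expansion (6) is uniform in $s$, so Theorem 2 gives

$$R(w^{**})-R(\hat w_t)=\tfrac12A_+^2-a_tA_++o_p(\omega^2).$$

Under the last set of hypotheses, both $A$ and $a_t$ equal $(b/t)\{1+o_p(1)\}$, which gives (16).

Under the first set, $\sqrt t\,a_t$ and $\sqrt t\,A$ are uncorrelated and jointly asymptotically normal. The first limit has mean $\nu$, and the second is $(x+Z)/\sqrt{r(1-r)}$. Now (17) follows from

$$xE(x+Z)_+=\Upsilon(x),\qquad E(x+Z)_+^2=\Phi(x)+\Upsilon(x).$$

For $\nu\le0$ the mean is positive, by the form of the expansion. For $\nu>0$ it is negative exactly when $2r-1>\Phi(x)/\Upsilon(x)$. Substituting $r/(1-r)=\nu^2/x^2$ gives the threshold. ■

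For $\nu=0$, the best split before retraining is thus one half. Its cost is $1/t$, independently of $m$.

## VII. Examples

The following statements are proved in Appendix C.

*Proposition 1:*

1) Consider a fixed network with $E\psi=0$ and $G=E\nabla^2l(z;w_0)>0$. Suppose its loss is $C^4$, and on each ball its first four derivatives have an envelope with all moments finite. Then (A) and (B) hold for Lebesgue-almost every $w(0)$ in the basin of $w_0$.

2) For fixed or growing networks, (A) and (B) imply (C) whenever $\lambda$ has bounded multiplicity and its distance to the rest of the spectrum of $G$ is bounded below.

Next consider a multilayer perceptron with input $x\sim N(0,I_N)$, sigmoid hidden units, and either softmax outputs or Gaussian output noise of known variance. Its loss is $f(y,Wx,\theta)$, where $W$ is the $H\times N$ first-layer matrix and $\theta$ collects the other parameters. The hidden layers have fixed sizes, so $m=HN+O(1)$.

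Fix a teacher $(W_0,\theta_0)$ in input dimension $N_0=2H$, with $W_0$ of rank $H$ and nonsingular Fisher matrix. For $N>N_0$, pad the teacher and the initial point with zero columns. By rotation invariance, this covers every configuration with the same inner products among the rows of $W_0$ and $W(0)$.

Let $f_a$ be the gradient of $f$ in its second argument, and let $\Lambda=Ef_af_a^T$ at the teacher.

*Proposition 2:* For almost every initial point in the basin of the teacher in dimension $N_0$, assumptions (A)–(C) hold uniformly in $N\ge N_0$, with

$$b=N\left\{\operatorname{tr}(u_WP)+E[f_a^T\Lambda^{-1}\partial_uf_a]\right\}.\tag{18}$$

Here $u_W$ is the first-layer part of $u$, $\partial_u$ is the parameter derivative along $u$, and $P$ solves $W_0P=I$, $W(0)P=0$ in dimension $N_0$. The expression in braces does not depend on $N$.

*Proposition 3:* For linear regression with Gaussian noise and for logistic regression, let $x\sim N(0,I_m)$, let $|w_0|>0$ be fixed, and let $w(0)=0$. Then (A)–(C) hold with $b=m/|w_0|_G$.

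For these two machines, the boundary between useful and useless cross-validation is therefore

$$t\sim\frac{m^{3/2}}{\beta_*^2\,w_0^TGw_0}\approx\frac{0.548\,m^{3/2}}{w_0^TGw_0}.$$

## VIII. Concluding Remarks

The split $1/\sqrt{2m}$ and the superiority of exhaustive training, found in [1] for fixed $m$, remain valid for all $t\gg m^{3/2}$. This range cannot be enlarged in general. At $t\asymp m^{3/2}$ the split is given by (14), and the ordering reverses at $\beta_*$. When $b$ is positive and of order $m$, the boundary of the intermediate range is thus not a fixed multiple of $m$.

The results concern gradient flow and limit laws. They do not cover $t\asymp m$ or singular Fisher matrices. For $t\ll m^{3/2}$ we have identified splits that attain the ideal gain to leading order, but not the best among them. The sign of (18) has to be computed for the given teacher and initial point.

## Appendix A
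## Proof of Lemma 1

Put $\varepsilon=\sqrt{m/t}\le t^{-c}$ and $T=2\lambda^{-1}\log t$. Write $X\prec Y$, or $X=O_\prec(Y)$, if $P(|X|>t^\iota Y)\le t^{-q}$ for all fixed $\iota,q>0$ and large $t$. Bounds involving $s$ are simultaneous over the indicated range.

By (2) and Hölder's inequality, derivatives of $l$ of orders one to four, in deterministic unit directions, have bounded moments at every point of $B$. In particular, the corresponding derivatives of $R$ are bounded in operator norm.

**Step 1: Concentration.** Fix $k\in\{n,t\}$, omit this subscript, and let $F=L-R$. We claim that

$$\sup_{|e|=1}|e|_{z_i}\prec\sqrt m,\qquad \sup_{|e|=1}\frac1t\sum_{i=1}^t|e|_{z_i}^2\prec1,\tag{A.1}$$

$$\sup_{w\in B,\ s\le T}\left\{|\nabla F(w)|+\|\nabla^2F(w)\|+\|\nabla^3F(w)[g(s)/\rho(s)]\|\right\}\prec\varepsilon.\tag{A.2}$$

We use Bernstein's inequality [20, Sec. 2.8]. For $k$ independent centered variables of subexponential norm at most $A$, the absolute value of their mean exceeds $CA(\sqrt{x/k}+x/k)$ with probability at most $2e^{-x}$.

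Take a $1/4$-net of the unit sphere with at most $9^m$ points. Up to a factor two, it controls the supremum of a seminorm and the norm of a symmetric matrix. The subgaussian tail bound, Bernstein's inequality, and a union bound give (A.1).

For the third term of (A.2), fix $w,s$ and a unit vector $e$. Truncate $\nabla^3l(z;w)[g/\rho,e,e]$ to the event $M_z|g/\rho|_z\le t^\iota$. The truncated variable has subexponential norm at most $Ct^\iota$, and its mean has changed by less than any inverse power of $t$.

Apply Bernstein's inequality with $x=Cm\log t$. Take a union bound over the sphere net and over nets of $B$ and $[0,T]$ whose mesh is a sufficiently high inverse power of $t$. The truncation events depend only on the example and on $s$, so there are polynomially many. Hence no sample value is truncated, except with probability smaller than any inverse power of $t$. Between net points use (2), (3), and (A.1), which give Lipschitz constants polynomial in $t$.

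The same argument, truncating $M_z$ alone, bounds $\nabla^2F$ on $B$ and $\nabla F(w_0)$. Integration then bounds $\nabla F$ on $B$.

**Step 2: Convergence.** Let $U(s,\sigma)$ be the propagator of $x'=-\nabla^2R(\bar w)x$. Since $\|\nabla^2R(\bar w)-G\|\le C\rho$ and $\rho$ is integrable,

$$\|U(s,\sigma)\|\le C\rho(s)/\rho(\sigma),\qquad s\ge\sigma.\tag{A.3}$$

As long as $w(s)\in B$, the difference $x=w-\bar w$ satisfies

$$x'=-\nabla^2R(\bar w)x+O(|x|^2)+O_\prec(\varepsilon),\qquad x(0)=0.$$

Variation of constants gives $\sup|x|\le C\sup|x|^2+O_\prec(\varepsilon)$ on any such initial interval. By continuity, $|x(s)|\prec\varepsilon$ for all $s$, and the flow stays in $B$.

By (A.2), $\nabla^2L\ge\lambda I/2$ on a ball of constant radius about $w_0$. This ball contains a unique critical point $\hat w$, and $\delta=\hat w-w_0$ satisfies

$$|\delta|\le C|S|,\qquad \delta=G^{-1}S+O_\prec(\varepsilon^2).\tag{A.4}$$

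At time $T$ the flow is within $o(1)$ of $\hat w$. Thereafter it contracts to $\hat w$ at rate at least $\lambda/2$.

**Step 3: Relative perturbation.** Put $\gamma=\hat w-w$ and $h=\gamma-g=\delta-x$. Then $|h|\prec\varepsilon$, $h(0)=\delta$, and

$$\gamma'=\nabla L(\bar w+\delta-h)-\nabla L(w_0+\delta),\qquad g'=\nabla R(\bar w).$$

For $s\le T$ we have

$$\begin{aligned}
\nabla L(\bar w+\delta-h)-\nabla L(\bar w+\delta)&=-\nabla^2R(\bar w)h+O_\prec(\varepsilon|h|),\\
\nabla R(\bar w+\delta)-\nabla R(w_0+\delta)&=g'+\{\nabla^2R(\bar w)-G\}\delta+O(\rho|\delta|^2),\\
\nabla F(\bar w+\delta)-\nabla F(w_0+\delta)&=\nabla F(\bar w)-\nabla F(w_0)+O_\prec(\varepsilon^2\rho).
\end{aligned}$$

In the last two lines, write the difference as an integral along $g$ and expand in $\delta$. They use the bound on $\nabla^4R$ and the third term of (A.2), respectively.

Define the centered vector

$$q(z,s)=\{\nabla^2R(\bar w)-G\}G^{-1}\psi+\nabla l(z;\bar w)-\nabla l(z;w_0)-\nabla R(\bar w).$$

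Its sample mean is $O_\prec(\varepsilon\rho)$ by (A.2). Adding the three lines gives

$$h'=-\nabla^2R(\bar w)h+\frac1k\sum_iq(z_i,s)+O_\prec(\varepsilon|h|+\varepsilon^2\rho).$$

Apply (A.3). Since $T\varepsilon$ is polynomially small, the term $\varepsilon|h|$ can be absorbed, giving $|h|\prec\varepsilon\rho$. Inserting this bound again yields, for $s\le T$,

$$|h|+|h'|\prec\varepsilon\rho,\qquad h=\frac1k\sum_i\xi(z_i,s)+O_\prec(\varepsilon^2\rho),\tag{A.5}$$

where $\xi'=-\nabla^2R(\bar w)\xi+q$ and $\xi(z,0)=G^{-1}\psi$. Together with Step 2, this gives, with probability tending to one,

$$|\gamma(s)|+|\gamma'(s)|\le Ct^{-2}e^{-\lambda(s-T)/2},\qquad s\ge T.\tag{A.6}$$

For unit $e$ we have $\|e\cdot q\|_{L^4}\le C\rho$. Thus (A.3) implies

$$\|e\cdot\xi\|_{L^4}+\|e\cdot\xi'\|_{L^4}\le C(1+s)\rho.\tag{A.7}$$

Also $E[q\psi^T]=\nabla^2R(\bar w)+E[\nabla l(z;\bar w)\psi^T]$. Comparison with (4) shows that

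$$E[\xi\psi^T]=I-J,\qquad \|I-J\|\le C(1+s)\rho.\tag{A.8}$$

Both (A.7) and (A.8) hold for all $s\ge0$ and use only (A) and (B).

**Step 4: The generalization error.** Taylor's formula gives

$$R(w)-R(\hat w)=-\nabla R(\hat w)\cdot\gamma+\int_0^1(1-\vartheta)\nabla^2R(\hat w-\vartheta\gamma)[\gamma,\gamma]\,d\vartheta.$$

For $s\le T$, replacing $(\hat w,\gamma)$ by $(w_0,g)$ changes the integral by $O_\prec(\varepsilon\rho^2)$. The new integral is

$$R(\bar w)-R(w_0)=\tfrac12\rho^2\{1+O(e^{-s/K})\}.$$

It is nonincreasing in $s$, so it is at least $c\rho^2$ for every $s$. Writing the original integral as $\kappa\rho^2/2$ gives the required properties of $\kappa$.

Next, $\nabla R(\hat w)=-\nabla F(\hat w)$. By (A.2) and (A.4),

$$\nabla R(\hat w)=S+O_\prec(\varepsilon^2),\qquad \nabla R(\hat w)\cdot g=S\cdot g-g^T\nabla^2F(w_0)G^{-1}S+O_\prec(\varepsilon^3\rho).$$

Combining these with (A.5),

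$$\frac{\nabla R(\hat w)\cdot\gamma}{\rho}=\frac{S\cdot g}{\rho}+\frac1{k^2}\sum_{i,j}\psi(z_i)\cdot\chi(z_j,s)+O_\prec(\varepsilon^3),\tag{A.9}$$

where

$$\chi=\rho^{-1}\left[\xi-G^{-1}\{\nabla^2l(z;w_0)-G\}g\right].$$

Both $\psi$ and $\chi$ are centered. By (A.8) and (5), the second term on the right of (A.9) has mean $\operatorname{div}g/(k\rho)$.

By (A.7), its off-diagonal part has variance at most $C(1+s)^2m/k^2$, and its diagonal part has variance at most $C(1+s)^2m^2/k^3$. The same bounds hold for the derivative in $s$. The inequality $\sup_{[0,T]}|f|\le|f(0)|+\int_0^T|f'|$ shows that the deviation from the mean is uniformly

$$O_p(T^2\sqrt m/t)=o_p(t^{-1/2}).$$

Finally, (3) gives

$$E\sup_{s\ge s_0}|S\cdot(g/\rho-u)|\le\int_{s_0}^\infty E|S\cdot(g/\rho)'|\,ds\le Ct^{-1/2}e^{-s_0/K}.$$

By (C), the difference between (A.9) and $a_k$ is therefore $\tau$-small on $[0,T]$. For $s>T$, set $\kappa=1$ and $\pi=0$ and use (A.6). This proves (6).

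**Step 5: The validation error.** Condition on the training set, on an event of probability tending to one where the preceding bounds hold. Put

$$D(s)=\nabla F_V(w(s))\cdot w'(s)-\lambda\rho(s)\zeta,$$

and note that $\zeta=\nabla F_V(w_0)\cdot u$. For $s\le T$, Step 2, (3), and (A.5) give

$$|w-w_0|+|w'/(\lambda\rho)-u|\le C(e^{-s/K}+t^{-c}).$$

Conditionally, $D(s)$ is a mean of $v$ independent centered variables. Its variance gives

$$E|D(s)|\le Cv^{-1/2}\rho(s)(e^{-s/K}+t^{-c}),\qquad s\le T.$$

By (A.6), $E\int_T^\infty|D|\le Ct^{-2}$.

The left side of (7) equals $-\zeta\rho(s)-\int_s^\infty D$. Define $\pi_V(s)=\rho(s)^{-1}\int_s^TD$ for $s\le T$, and $\pi_V=0$ afterwards. Since $\rho$ decreases, $|\pi_V(s)|\le\int_s^T|D|/\rho$. Hence

$$E\sup_{s\ge s_0}|\pi_V(s)|\le Cv^{-1/2}(e^{-s_0/K}+Tt^{-c}),$$

which proves (7). ■

## Appendix B
## Proof of Lemma 2

Put

$$\mu=\sqrt{mv}/t,\qquad \Delta=\hat w_t-\hat w_n,\qquad f=\nabla R(\hat w_n),\qquad d=\nabla F_V(\hat w_n)-\nabla F_V(w_0).$$

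By Appendix A, $f=S_n+O_\prec(\varepsilon^2)$ and $|S_n|+|\hat w_n-w_0|=O_p(\varepsilon)$. For any vector $p$ determined by the training set, conditional second moments give

$$\begin{gathered}
p\cdot S_V=O_p(|p|/\sqrt v),\qquad p\cdot d=O_p(|p|\varepsilon/\sqrt v),\\
|d|=O_p(\varepsilon\sqrt{m/v}),\qquad |\nabla^2F_V(\hat w_n)p|=O_p(|p|\sqrt{m/v}).
\end{gathered}\tag{B.1}$$

Let $\bar H=\int_0^1\nabla^2L_t(\hat w_n+\vartheta\Delta)\,d\vartheta=G+O_\prec(\varepsilon)$. The two likelihood equations give

$$\bar H\Delta=(v/t)(S_V-f-d).\tag{B.2}$$

Since $S_t-S_n=(v/t)(S_V-S_n)$, we obtain $\Delta=G^{-1}(S_t-S_n)+o_p(\mu)$ and $|\Delta|=O_p(\mu)$. Thus

$$R(\hat w_t)-R(\hat w_n)=f\cdot\Delta+\tfrac12|S_t-S_n|_{G^{-1}}^2+o_p(\mu^2).\tag{B.3}$$

The linear term needs greater accuracy. The matrix

$$H_*=\nabla^2L_t(\hat w_n)-(v/t)\nabla^2F_V(\hat w_n)=(n/t)\nabla^2L_n(\hat w_n)+(v/t)\nabla^2R(\hat w_n)$$

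depends only on the training set, and equals $G+O_\prec(\varepsilon)$. Put $p=H_*^{-1}f$ and $p_0=G^{-1}S_n$, so that $|p-p_0|\prec\varepsilon^2$. With $A=\bar H-\nabla^2L_t(\hat w_n)$,

$$f\cdot\Delta=p\cdot\bar H\Delta-(v/t)\,p\cdot\nabla^2F_V(\hat w_n)\Delta-(p-p_0)\cdot A\Delta-p_0\cdot A\Delta.$$

By (B.1) and (B.2), the first term is $p_0\cdot(S_t-S_n)+o_p(\mu^2+\mu/\sqrt t)$, and the second is $O_p(\varepsilon\mu^2)$. Since $\|A\|\prec\varepsilon$, the third is $O_\prec(\varepsilon^3)|\Delta|=o_p(\varepsilon^4+\mu^2)$.

For the fourth term we show that $\max_i|p_0|_{z_i}\prec\varepsilon$. Remove from $p_0$ the summand belonging to $z_i$, if there is one. The rest is independent of $z_i$ and has norm $O_\prec(\varepsilon)$, so its seminorm is $O_\prec(\varepsilon)$. The removed summand has seminorm $O_\prec(m/n)$ by (2) and (A.1). Consequently

$$|p_0\cdot A\Delta|\le\frac1t\sum_iM_{z_i}|p_0|_{z_i}|\Delta|_{z_i}^2=O_\prec(\varepsilon)|\Delta|^2=o_p(\mu^2).$$

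Substitution in (B.3) gives $-Q/2+o_p(\mu^2+1/t+\varepsilon^4)$, which is (8).

The formula for $EQ$ is immediate. With $r=n/t$,

$$Q=(1-r^2)|S_n|_{G^{-1}}^2-(1-r)^2|S_V|_{G^{-1}}^2-2r(1-r)S_n^TG^{-1}S_V.$$

For a mean $S$ of $j$ scores, $j|S|_{G^{-1}}^2$ has expectation $m$ and variance at most $2m+Cm^2/j$. The first two terms have expectations $O(\mu^2)$, and when $m\to\infty$ they deviate from these by $o_p(\mu^2)$. The last term is centered, with standard deviation $O(\mu/\sqrt t)$. This proves (9). ■

## Appendix C
## Proofs of the Propositions

Let $\Pi$ be the orthogonal projection onto the eigenspace of $\lambda$.

*Proof of Proposition 1:* 1) Assumption (A) holds with $|e|_z=|e|$. For initial points near $w_0$, the equation $g'=-Gg+O(|g|^2)$ gives $|g(s)|\le C|g(0)|e^{-\lambda s}$. Therefore

$$(e^{\lambda s}g)'=(\lambda I-G)e^{\lambda s}g+O(e^{-\lambda s}),$$

and $e^{\lambda s}g$ converges exponentially to some $g_\infty$ in the range of $\Pi$.

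The derivative of $\Pi e^{\lambda s}g(s)$ with respect to $g(0)$ is $e^{\lambda s}\Pi U(s,0)$. The derivative of this matrix in $s$ is $O(|g(s)|)$, by (A.3). Hence the map $g(0)\mapsto g_\infty$ is $C^1$, with derivative $\Pi+O(|g(0)|)$.

Near zero this map is a submersion into the range of $\Pi$, so its zero set is null. Every trajectory in the basin enters that neighborhood, and the flow maps at integer times are local diffeomorphisms. Thus $g_\infty\ne0$ almost everywhere in the basin, which gives (B).

2) Put $Y=(I-J)/\rho$. By (3) and Taylor's formula, $E[q\psi^T]/\rho=A_0+O(e^{-s/K})$ in operator norm, for a bounded matrix $A_0$ independent of $s$. By (A.8),

$$Y'=(\lambda I-G)Y+A_0+O(e^{-cs}).$$

The spectral gap makes $(I-\Pi)Y$ converge exponentially to a bounded matrix. Bounded multiplicity and (A.8) give $|\operatorname{tr}\Pi Y|\le C(1+s)$. The second term of (5) is a linear functional of $g$ of norm at most $Cm$, so (3) applies to it. These facts give (C), after enlarging $K$. ■

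*Proof of Proposition 2:* For a direction $e=(e_W,e_\theta)$, take $|e|_z=|e_Wx|+|e_\theta|$ and $M_z=C(1+|y|)$. The sigmoid and its derivatives are bounded, so (2) holds. The seminorm is uniformly subgaussian.

In dimension $N$, the Fisher matrix is the direct sum of the matrix in dimension $N_0$ and $N-N_0$ copies of $\Lambda$. Some input direction in $\mathbb R^{N_0}$ is orthogonal to the rows of $W_0$. Restricting the Fisher form to the weights in that direction gives $\Lambda$. Hence $\lambda$ is independent of $N$.

The added columns of $\bar w(s)$ remain zero, and its other coordinates do not depend on $N$. Proposition 1 now gives (A) and (B) uniformly in $N$.

For almost every initial point, the square matrix formed by stacking $W_0$ and $W(0)$ is invertible, so $P$ exists. Let $p_i$ be its $i$th column, padded with zeros, and let $e_j$ be the $j$th input basis vector, with $j>N_0$. The infinitesimal rotation

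$$\Omega=p_ie_j^T-e_jp_i^T$$

satisfies $W(0)\Omega=0$, while $W_0\Omega$ is the $(i,j)$ matrix unit.

For these models we may differentiate the population flow with respect to the teacher, and (4) is the result. Rotating the teacher by $\exp(\vartheta\Omega)$ leaves the initial point fixed and rotates the whole trajectory. Thus $I-J$ maps the $(i,j)$ matrix unit to $g_W\Omega=g_Wp_ie_j^T$. The corresponding diagonal entry is $(g_Wp_i)_i$.

Each added column therefore contributes $\operatorname{tr}(g_WP)$ to the first term of (5). Since $x_j$ is independent of $y$ and of the other inputs, it contributes $E[f_a^T\Lambda^{-1}\partial_gf_a]$ to the second. The remaining coordinates are bounded in number and contribute $O((1+s)\rho)$, by (A.8). With (3), this proves (C) and (18). ■

*Proof of Proposition 3:* Assumption (2) holds with $|e|_z=|e\cdot x|$. Rotate $w_0$ onto the first axis and repeat the preceding argument with $H=N_0=1$ and $P=1/|w_0|$.

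We must check that the first axis carries the smallest eigenvalue of $G$. For linear regression all eigenvalues are equal. For logistic regression with sigmoid $\varsigma$, the function $\varsigma'(|w_0|Z)$ decreases in $Z^2$. Chebyshev's association inequality gives

$$\lambda=E[\varsigma'(|w_0|Z)Z^2]\le E\varsigma'(|w_0|Z)=\Lambda.$$

The population flow is one-dimensional and converges by strict convexity. Since $(\log|g|)'=-\lambda+O(|g|)$, assumption (B) holds, with $u=w_0/|w_0|_G$.

Finally, $f_{aa}$ does not depend on $y$, and $E[f_a|x]=0$. The second term of (18) therefore vanishes, and the first gives $b=m/|w_0|_G$. ■
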